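# Cooperative Convex Optimization in Networked Systems: The Exact Worst-Case Rate of Augmented Lagrangian Gossip under Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakovetić, Xavier, and Moura minimize an augmented Lagrangian over an unreliable network with a Gauss–Seidel algorithm, P–AL–G. They prove that it converges almost surely when the activations are independent and identically distributed (i.i.d.). We determine its worst-case error for every individual sequence of activations. The sequence matters only through a scalar clock $\Theta(k)$, computed by a linear recursion that does not involve the costs. Over all convex costs and constraints, the worst-case error after $k$ slots is $\rho DR^2/(4\Theta(k)+O(1))$. Here $\rho$ is the penalty, $D$ is twice the number of coupling constraints, and $R$ bounds the initial distance to a solution in each block. The $O(1)$ term is uniform in $k$, the sequence, and the dimension. For random gossip, this gives the exact almost sure rate, and the worst-case expected number of iterations up to an additive constant. We also show that no schedule improves on random gossip with the same update frequencies by more than a factor of two, and that cyclic orders attain this factor.

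**Keywords:** Distributed optimization, gossip, block coordinate minimization, link failures, worst-case analysis.

## I. Introduction

In a network with unreliable links, the channel decides which variables are updated and when. It is therefore useful to know how much progress a given sequence of updates guarantees. We study this question when $N$ nodes, each with a private convex cost $f_i$ and a private closed convex set $\mathcal X_i\subset\mathbb R^m$, solve

$$\text{minimize }\sum_{i=1}^N f_i(x)\quad\text{subject to } x\in\mathcal X_1\cap\dots\cap\mathcal X_N. \tag{1}$$

Jakovetić, Xavier, and Moura [1] apply the method of multipliers to (1). Between multiplier updates, their algorithm P–AL–G minimizes the augmented Lagrangian $L$ one block at a time. Their main result [1, Theorem 4] assumes i.i.d. activations and coercive costs. It states that, almost surely (a.s.), $L(z(k))$ tends to the optimal value $L^\star$ and the iterates $z(k)$ approach the solution set. It gives no rate.

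This paper replaces that theorem by a two-sided estimate that holds for each activation sequence. Give every block a counter, initially zero. When a block is updated, set its counter to one plus the average of its neighbors' counters. Let $\Theta(k)$ be the smallest counter after $k$ slots. Let $W(k)$ be the supremum of $L(z(k))-L^\star$ over all problems in which every block starts within unit distance of a solution. We prove that

$$\left|\frac{\rho D}{4W(k)}-\Theta(k)\right|\le C_0\qquad\text{for all }k, \tag{2}$$

where $C_0$ depends only on the size of the network. Finding the worst-case rate thus reduces to finding the speed of a linear recursion. We compute this speed in closed form for cyclic orders and for all three protocols of [1].

**Comparison with existing work.** We group earlier results by the update order they allow and by whether their bounds are attained.

**Random orders.** Reference [2] proves linear rates for distributed augmented Lagrangian methods with smooth, strongly convex costs. For general convex costs, P–AL–G is a randomized block proximal gradient method, so the theory begun in [3], [4] applies. The strongest result we know is due to Salzo and Villa [5, Theorem 4.9], extended to delays in [6]. For i.i.d. activations, it gives a.s. convergence of the iterates, an $O(1/k)$ bound on the mean error, and mean error $o(1/k)$ on each fixed problem. These are upper bounds averaged over the order. Estimate (2) holds for every realization, needs no independence, and includes a matching lower bound.

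**Deterministic orders.** References [7], [8] prove convergence of dual relaxation methods under arbitrary orders, without an error bound of this kind. Hong et al. [9, Theorem 3.1] prove an $O(1/k)$ bound for essentially cyclic orders. Their constant depends on the period and on the size of a sublevel set. Amir, Nazarov, and Peres [10] bound the consensus time of energy minimization on graphs, in part for arbitrary orders, but their model has no private costs.

**Exact worst-case analysis.** Taylor, Hendrickx, and Glineur [11] show that the proximal point method with total step length $T$ has worst-case error $R^2/(4T)$. Estimate (2) says that any activation sequence is worth a total step length $(\Theta(k)+O(1))/(\rho D)$. For cyclic block methods on smooth functions, [12] computes worst-case bounds numerically. Reference [13] exhibits quadratics on which cyclic descent has a better linear rate than random descent. We know of no earlier result that gives the exact leading constant for every order.

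**Sources of the techniques.** Our extremal costs are modeled on those of [11]. Inequality (17) is a discrete form of a classical estimate for gradient flows [14]. The block maximum norm is standard in asynchronous computation [15]. Lemma 4 adapts the perturbed test function method [16], and Lemma 5 treats residuals like mass in the divisible sandpile [17]. The counters resemble Lamport's clocks [18], with an average in place of a maximum, and the Appendix uses a consistent cut in the sense of [19].

**Paper organization.** Section II sets up the model, and Section III defines the algorithm and its clock. Section IV proves (2). Section V computes the speed of the clock, and Section VI applies the result to the protocols of [1]. Section VII concludes. The Appendix proves one auxiliary lemma.

## II. Problem model

**Network model: Supergraph.** The physical network is a simple connected graph $G$ with $N\ge2$ nodes and $M$ edges. In [1], node $i$ holds a copy $x_i$ of the decision variable and a variable $y_{ij}$ for each neighbor $j$. These are coupled by the constraints $x_i=y_{ij}$ and $y_{ij}=y_{ji}$.

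Let $H$ be the graph whose vertices are the variables and whose edges are the constraints. Thus each edge of $G$ becomes a path $x_i,y_{ij},y_{ji},x_j$. The broadcast variant P–AL–BG has no $y$ variables, and there $H=G$. Write $V$ for the vertex set of $H$, $n=|V|$, $d=(d_v)$ for the degrees, and $D=\sum_v d_v$.

For a scalar or vector valued function $a$ on $V$, put

$$(\Lambda a)_v=\sum_{u\sim v}(a_v-a_u),\qquad \mathcal E(a)=\tfrac12\langle a,\Lambda a\rangle=\tfrac12\sum_{\text{edges }\{u,v\}}\|a_u-a_v\|^2 .$$

The norm $\|\cdot\|$ is Euclidean, and $\|a\|_\infty=\max_v\|a_v\|$.

**Optimization model.** With the multipliers fixed, the augmented Lagrangian of [1] has the form

$$L(z)=\sum_{v\in V}g_v(z_v)+\rho\,\mathcal E(z),\qquad z_v\in\mathbb R^m,\quad\rho>0. \tag{3}$$

At the vertex $x_i$, the function $g_v$ is the sum of $f_i$, the indicator of $\mathcal X_i$, and a linear term. At the vertex $y_{ij}$, it is linear.

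*Assumption 1.* Each $g_v$ is proper, closed, and convex. The set $B$ of minimizers of $L$ is nonempty, and $L(z(0))<\infty$.

An *instance* is a choice of $m$, $\{g_v\}$, and $z(0)$ that satisfies Assumption 1. The hypotheses of [1, Theorem 4] imply this assumption [1, Lemma 5]. We do not require coercivity.

**Communication model.** A *schedule* is a sequence of sets $U_1,U_2,\ldots\subset V$, none of which contains two adjacent vertices. The blocks in $U_k$ are updated in slot $k$. A failed transmission gives $U_k=\emptyset$, and the multi-neighbor variant P–AL–MG gives sets with several elements.

A schedule is *fair* if it updates every vertex infinitely often. For a fair schedule, set $K_0=0$, and let $K_{r+1}$ be the first slot by which every vertex has been updated after slot $K_r$. The slots $K_r<k\le K_{r+1}$ form a *round*. We assume no bound on the length of a round.

## III. The P–AL–G algorithm and its clock

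### A. Primal updates and clock updates

In slot $k$, each $v\in U_k$ sets

$$z_v(k)=\arg\min_x\Big\{g_v(x)+\frac\rho2\sum_{u\sim v}\|x-z_u(k-1)\|^2\Big\}. \tag{4}$$

Alongside (4), we run the scalar recursion

$$\theta_v(k)=1+\frac1{d_v}\sum_{u\sim v}\theta_u(k-1),\quad v\in U_k,\qquad\theta(0)=0. \tag{5}$$

Entries outside $U_k$ do not change. The *clock* is $\Theta(k)=\min_v\theta_v(k)$. It serves only the analysis, and the algorithm is exactly that of [1].

### B. Elementary properties of the clock

For $a\in\mathbb R^V$, let $\operatorname{osc}a=\max a-\min a$. The Cauchy–Schwarz inequality along a path gives

$$(\operatorname{osc}a)^2\le2n\,\mathcal E(a). \tag{6}$$

If $\Lambda a\le b$ entrywise, then $2\mathcal E(a)=\langle a-(\min a)\mathbf 1,\Lambda a\rangle\le\|b\|_1\operatorname{osc}a$. Hence

$$\Lambda a\le b\quad\Longrightarrow\quad\operatorname{osc}a\le n\|b\|_1. \tag{7}$$

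*Lemma 2.* The vector $\theta(k)$ is nondecreasing in $k$. It satisfies $\Lambda\theta(k)\le d$, with equality on $U_k$, and $\operatorname{osc}\theta(k)\le nD$. The clock grows by at most $nD$ in a slot. It grows by at least $1$ and at most $2nD$ in a round.

*Proof.* Initially $\Lambda\theta=0\le d$. An update of $v$ raises $\theta_v$ by $(d_v-(\Lambda\theta)_v)/d_v\ge0$. It creates equality at $v$ and increases no other entry of $\Lambda\theta$. Induction and (7) prove the claims about $\theta$.

It follows that $\Theta$ grows by at most $nD$ over any stretch of slots that leaves some vertex untouched. A single slot is such a stretch, and so is a round without its last slot. Finally, every update after slot $K_r$ produces a counter of at least $\Theta(K_r)+1$. ∎

## IV. Convergence analysis of the P–AL–G algorithm

**Statement of the result.** Fix $H$, $\rho$, and a schedule. Call an instance *normalized* if $\|z(0)-z^\star\|_\infty\le1$ for some $z^\star\in B$. Then $W(k)$ is the supremum of $L(z(k))-L^\star$ over normalized instances.

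*Theorem 3.* There is a number $C_0$, depending only on $n$ and $D$ and bounded by a polynomial in $n$, such that the following hold for every schedule.

1. For every instance, every $z^\star\in B$, and every $k$ with $\Theta(k)>C_0$,
$$L(z(k))-L^\star\le\frac{\rho D\,\|z(0)-z^\star\|_\infty^2}{4(\Theta(k)-C_0)}.$$
2. For every $k$ and $m$, there is a normalized instance, arising from (1) with coercive costs and no constraints, for which
$$L(z(k))-L^\star\ge\frac{\rho D}{4(\Theta(k)+C_0)}.$$
3. If the schedule is fair, then $\Theta(k)\to\infty$. On every instance, $z(k)$ then converges to a point of $B$, and $L(z(k))-L^\star=o(1/\Theta(k))$.

**Remark.** Parts 1 and 2 give (2), with the convention $1/\infty=0$. The random schedules of [1] are fair a.s., so part 3 contains [1, Theorem 4]. Parts 2 and 3 are compatible because the extremal instance depends on $k$.

**Reductions and notation.** Dividing $L$ by $\rho$, we take $\rho=1$. Updates of nonadjacent vertices can be made one at a time without changing $z$ or $\theta$. Empty slots can be deleted, and every finite schedule extends to a fair one. In this section and the Appendix, we therefore assume that the schedule is fair and that $U_k=\{v_k\}$.

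Fix $z^\star\in B$, so that $-(\Lambda z^\star)_v\in\partial g_v(z_v^\star)$. Replace $g_v$ by

$$x\mapsto g_v(z^\star_v+x)-g_v(z_v^\star)+\langle(\Lambda z^\star)_v,x\rangle .$$

This translates the iterates and subtracts $L^\star$ from $L$. We may thus assume $z^\star=0$, $L^\star=0$, and $g_v\ge0=g_v(0)$. Put

$$\delta_k=L(z(k)),\qquad R_k=\|z(k)\|_\infty,\qquad s_k=\|z_{v_k}(k)-z_{v_k}(k-1)\|,$$

and let $t_k=\Theta(k)/D$ and $\Delta t_k=t_k-t_{k-1}$. Lemma 2 gives $0\le\Delta t_k\le n$.

**Auxiliary Lemmas.** The first lemma is a maximum principle. It shows that the clock converts losses at individual vertices into a decrease of the maximum.

*Lemma 4 (Comparison).* Let $q(i),\ell(i)\in\mathbb R^V$ for $j\le i\le k$. Suppose that, for $j<i\le k$, the vectors $q(i)$ and $q(i-1)$ agree outside $v_i$, and $(\Lambda q(i))_{v_i}+\ell_{v_i}(i)\le0$. Then

$$\max q(k)+\sum_{i=j+1}^k\big(\mathbf 1^\top\ell(i)\big)\Delta t_i\le\max q(j)+6n\Big(\|\ell(j)\|_1+\sum_{i=j+1}^k\|\ell(i)-\ell(i-1)\|_1\Big).$$

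*Proof.* For $\ell\in\mathbb R^V$, let $\Psi\ell$ be the zero-mean solution of $\Lambda\psi=\ell-(\mathbf 1^\top\ell)d/D$. It exists because the right side sums to zero. By (7), $\|\Psi\ell\|_\infty\le2n\|\ell\|_1$. Define the linear maps

$$Q_i\ell=\Psi\ell+\frac{\mathbf 1^\top\ell}{D}\big(\theta(i)-\Theta(i)\mathbf 1\big).$$

Lemma 2 gives $\|Q_i\ell\|_\infty\le3n\|\ell\|_1$ and $(\Lambda Q_i\ell)_{v_i}=\ell_{v_i}$.

Let $\chi(i)=q(i)+Q_i\ell(i)$. Then $(\Lambda\chi(i))_{v_i}\le0$, so $\chi(i)$ attains its maximum at some $u\ne v_i$. Neither $q_u$ nor $\theta_u$ changes in slot $i$. Hence

$$\chi_u(i)=\chi_u(i-1)+\big(Q_{i-1}[\ell(i)-\ell(i-1)]\big)_u-\big(\mathbf 1^\top\ell(i)\big)\Delta t_i ,$$

and therefore

$$\max\chi(i)+\big(\mathbf 1^\top\ell(i)\big)\Delta t_i\le\max\chi(i-1)+3n\|\ell(i)-\ell(i-1)\|_1 .$$

Sum over $i$. Replacing $\chi$ by $q$ at the two ends costs at most $3n(\|\ell(j)\|_1+\|\ell(k)\|_1)$. Bounding $\|\ell(k)\|_1$ by the triangle inequality finishes the proof. ∎

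From now on, set

$$q_v(k)=\tfrac12\|z_v(k)\|^2,\qquad\ell_v(k)=g_v(z_v(k))+\tfrac12\sum_{u\sim v}\|z_v(k)-z_u(k)\|^2 .$$

Then $\ell(k)\ge0$ and $\mathbf 1^\top\ell(k)=\delta_k+\mathcal E(z(k))\le2\delta_k$. The objective in (4) is $d_v$-strongly convex. Comparing its minimum with its values at $z_v(k-1)$ and at $0$ gives, for $v=v_k$,

$$\delta_{k-1}-\delta_k\ge\tfrac12d_vs_k^2, \tag{8}$$

$$(\Lambda q(k))_v+\ell_v(k)\le0. \tag{9}$$

In particular, $\delta_k$ and $R_k$ are nonincreasing.

For $k\ge K_1$, let $k_v\le k$ be the latest slot in which $v$ was updated, and define

$$e_v(k)=\sum_{u\sim v}\big(z_u(k_v)-z_u(k)\big),\qquad S_k=\sum_v\|e_v(k)\|.$$

Optimality in (4) gives $-(\Lambda z(k_v))_v\in\partial g_v(z_v(k))$. Adding $(\Lambda z(k))_v$ shows that $e(k)\in\partial L(z(k))$. By convexity,

$$\delta_k\le S_kR_k. \tag{10}$$

*Lemma 5 (Decrease per unit of clock time).* Let $K_1\le j\le k$ and $C_1=6n+36n^2D$. Then

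$$\delta_j-\delta_k\ge S_k^2\,(t_k-t_j-C_1). \tag{11}$$

If $j=K_r$ and $k=K_{r+1}$, then also

$$\Big(\sum_{i=j+1}^ks_i\Big)^2\le2n^3(\delta_j-\delta_k). \tag{12}$$

*Proof.* Let $p_v(i)$ be the sum of the step lengths of block $v$ in slots $j+1,\dots,i$. Put $b_v(i)=\|e_v(i)\|+(\Lambda p(i))_v$.

We first show that $b(i)$ is entrywise nonincreasing. Let $v=v_i$. Update (4) applies a fixed proximal map to the average of the neighbors. This map is nonexpansive, so $d_vs_i\le\|e_v(i-1)\|$. In slot $i$, the norm $\|e_v\|$ falls to zero, while $(\Lambda p)_v$ rises by $d_vs_i$. At a neighbor $u$, the norm $\|e_u\|$ rises by at most $s_i$, while $(\Lambda p)_u$ falls by $s_i$. Nothing else changes, which proves the claim. Consequently,

$$b_{v_i}(k)\le b_{v_i}(i)=(\Lambda p(i))_{v_i},\qquad j<i\le k. \tag{13}$$

Next, expanding the quadratic gives

$$\mathcal E(p(i))-\mathcal E(p(i-1))=s_i(\Lambda p(i))_{v_i}-\tfrac12d_{v_i}s_i^2 .$$

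Write $p=p(k)$. Summing over $i$ and using (8) and (13), we get $\mathcal E(p)\ge\langle p,b(k)\rangle-(\delta_j-\delta_k)$. Since $\langle p,b(k)\rangle=\sum_vp_v\|e_v(k)\|+2\mathcal E(p)$, it follows that

$$\delta_j-\delta_k\ge S_k\min p+\mathcal E(p). \tag{14}$$

By (13), Lemma 4 applies to the sequence $-p(i)$ with the constant loss vector $b(k)$. This vector satisfies $\mathbf 1^\top b(k)=S_k$ and $\|b(k)\|_1\le S_k+2\sqrt{D\mathcal E(p)}$. Hence

$$\min p\ge S_k(t_k-t_j-6n)-12n\sqrt{D\mathcal E(p)}.$$

Substitute this into (14) and use $\mathcal E(p)-12nS_k\sqrt{D\mathcal E(p)}\ge-36n^2DS_k^2$. This proves (11).

For (12), the vector $p(k-1)$ has a zero entry, because the round is not complete at slot $k-1$. By (6), and by (14) at slot $k-1$, its other $n-1$ entries are at most $\sqrt{2n(\delta_j-\delta_k)}$. By (8), so is $s_k$. Adding these $n$ bounds gives (12). ∎

*Lemma 6 (Decrease of the distance).* Let $j=K_r$ and $k=K_{r'}$ with $1\le r\le r'$, and let $C_2=18n+12n^5+36n^6D$. Then

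$$\tfrac12R_k^2+\sum_{i=j+1}^k\delta_i\Delta t_i\le\tfrac12R_j^2+C_2\delta_j. \tag{15}$$

*Proof.* Let $\eta_i=\sqrt{2\mathcal E(z(i))}$. By (9) and Lemma 4,

$$\tfrac12R_k^2+\sum_{i=j+1}^k\big(\delta_i+\tfrac12\eta_i^2\big)\Delta t_i\le\tfrac12R_j^2+12n\delta_j+6n\sum_{i=j+1}^k\|\ell(i)-\ell(i-1)\|_1. \tag{16}$$

We use the terms $\eta_i^2$ on the left to absorb part of the last sum.

In slot $i$, with $v=v_i$, the entry $\ell_v$ falls by exactly $\delta_{i-1}-\delta_i$. At a neighbor $u$, the entry $\ell_u$ changes by at most

$$\tfrac12s_i\big(\|z_v(i)-z_u(i)\|+\|z_v(i-1)-z_u(i-1)\|\big).$$

The Cauchy–Schwarz inequality then gives

$$\|\ell(i)-\ell(i-1)\|_1\le\delta_{i-1}-\delta_i+\tfrac12\sqrt n\,s_i(\eta_i+\eta_{i-1}).$$

Also $|\eta_i-\eta_{i-1}|\le\sqrt n\,s_i$, because $\sqrt{2\mathcal E}$ is a seminorm.

Consider one round. Let $\alpha$ be the sum of its step lengths, $\Delta$ the decrease of $L$ during it, and $\eta$ the least $\eta_i$ over its slots. The round contributes to the last term of (16) at most

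$$6n\big(\Delta+\sqrt n\,\alpha\eta+n\alpha^2\big)\le6n\Delta+\frac{\eta^2}{2D}+(6n^2+18n^3D)\alpha^2 .$$

By Lemma 2, the same round contributes at least $\eta^2/(2D)$ to $\sum_i\frac12\eta_i^2\Delta t_i$. Cancel these terms, use $\alpha^2\le2n^3\Delta$ from (12), and sum over the rounds. The decreases $\Delta$ add up to at most $\delta_j$, which gives (15). ∎

The last lemma removes the term $C_2\delta_j$ at the cost of a bounded number of rounds. It is proved in the Appendix.

*Lemma 7 (Initial rounds).* There is a number $C_3$, depending only on $n$ and $D$ and bounded by a polynomial in $n$, with the following property. For some $j=K_{r_0}$ with $1\le r_0\le C_3$,

$$\tfrac12R_j^2+C_2\delta_j\le\tfrac12R_0^2 .$$

**Proof of Theorem 3–1.** Take $j$ from Lemma 7. First let $k$ be the end of a round with $T:=t_k-t_j-n-C_1>0$. By (11) and monotonicity,

$$\delta_i\ge\delta_k+S_k^2(t_k-t_i-C_1)_+,\qquad j<i\le k .$$

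Since $\Delta t_i\le n$,

$$\sum_{i=j+1}^k(t_k-t_i-C_1)_+\Delta t_i\ge\int_{t_j}^{t_k}(t_k-s-n-C_1)_+\,ds=\tfrac12T^2 .$$

Lemmas 6 and 7 now yield

$$\tfrac12R_k^2+T\delta_k+\tfrac12T^2S_k^2\le\tfrac12R_0^2. \tag{17}$$

By (10), $\frac12R_k^2+\frac12T^2S_k^2\ge TR_kS_k\ge T\delta_k$. Hence $\delta_k\le R_0^2/(4T)$.

Set $C_0=D(2nC_3+3n+C_1)$, and let $k$ be any slot with $\Theta(k)>C_0$. Let $k'$ be the largest $K_r$ not exceeding $k$. Lemma 2 gives $t_{k'}\ge t_k-2n$ and $t_j\le2nC_3$. The value of $T$ at $k'$ is therefore at least $(\Theta(k)-C_0)/D>0$. Since $\delta_k\le\delta_{k'}$, the claim follows. ∎

**Proof of Theorem 3–2.** Let $0<\sigma\le1/(2nD)$. Take $f_i(x)=\sigma(D/N)\|x\|$, $\mathcal X_i=\mathbb R^m$, and zero multipliers. Then $g_v=\sigma\beta_v\|\cdot\|$, where $\beta_v=D/N$ at the vertices $x_i$ and $\beta_v=0$ elsewhere. The point $0$ is optimal, and $L^\star=0$.

Since $d-\beta$ sums to zero, there is a $\phi$ with $\Lambda\phi=d-\beta$ and $\max\phi=0$. By (7) with $b=d$, we have $\phi\ge-nD$. Fix a unit vector $\omega$ and let $z_v(0)=(1+\sigma\phi_v)\omega$. This instance is normalized.

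We claim that, as long as $\sigma(\Theta(k)+2nD)<1$,

$$z_v(k)=\big(1+\sigma\phi_v-\sigma\theta_v(k)\big)\omega .$$

By Lemma 2, each coefficient is at least $1-\sigma(\Theta(k)+2nD)>0$. So $g_v$ has gradient $\sigma\beta_v\omega$ at the proposed point. At the updated vertex,

$$\sigma\beta_v\omega+(\Lambda z(k))_v=\sigma\big(\beta_v+(d_v-\beta_v)-d_v\big)\omega=0 .$$

This is the optimality condition for (4), and the claim follows by induction.

Restoring the factor $\rho$, we obtain, for every schedule and every $k$,

$$L(z(k))-L^\star\ge\rho D\sigma\big(1-\sigma(\Theta(k)+2nD)\big). \tag{18}$$

The inequality is trivial when its right side is not positive. Choose $\sigma=1/(2\Theta(k)+4nD)$ and use $2nD\le C_0$. ∎

**Proof of Theorem 3–3.** Lemma 2 gives $\Theta(K_r)\ge r$, so $\delta_k\to0$ by part 1. The iterates are bounded and $L$ is closed, so they have a cluster point $\bar z\in B$. The distance $R_k$ is nonincreasing for every choice of $z^\star$. Choosing $z^\star=\bar z$ gives $z(k)\to\bar z$.

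By (15), the series $\sum_i\delta_i\Delta t_i$ converges. For each $j<k$, we have $\delta_k(t_k-t_j)\le\sum_{i>j}\delta_i\Delta t_i$. Letting first $k$ and then $j$ tend to infinity shows that $t_k\delta_k\to0$. ∎

## V. Speed of the clock: Random and deterministic schedules

We return to general $\rho$ and general sets $U_k$. For positive update frequencies $P_v$, define

$$\Gamma=\frac\rho4\sum_{v\in V}\frac{d_v}{P_v}.$$

Let $K(\epsilon)$ be the first slot at which $L(z(k))-L^\star\le\epsilon$.

*Theorem 8.*

1. Let the $U_k$ be i.i.d., with $\operatorname{Prob}(v\in U_k)=P_v>0$. Then $kW(k)\to\Gamma$ a.s. Moreover, the supremum of $\mathbb E[K(\epsilon)]$ over normalized instances is $\Gamma/\epsilon+O(1)$ as $\epsilon\to0$.
2. Every schedule with limiting update frequencies $P_v>0$ satisfies $\liminf kW(k)\ge\Gamma/2$.
3. If the vertices are updated one per slot in a fixed cyclic order, then $kW(k)\to\Gamma/2=\rho nD/8$.
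4. Let $\{U_k\}$ be stationary and ergodic, with $\operatorname{Prob}(v\in U_k)>0$ for all $v$. Then $kW(k)$ converges a.s. to a finite positive constant.

**Proof of Theorem 8–1.** Let $A=\sum_vd_v/P_v$ and $Y(k)=\sum_vd_v\theta_v(k)/P_v$. By (5), the conditional mean of $Y(k)-Y(k-1)$ given the past is

$$\sum_v\big(d_v-(\Lambda\theta(k-1))_v\big)=D .$$

Thus $Y(k)-Dk$ is a martingale. By Lemma 2, its increments are bounded and $A\Theta(k)\le Y(k)\le A(\Theta(k)+nD)$. The strong law for martingales with bounded increments gives $\Theta(k)/k\to D/A$ a.s. Then (2) gives $kW(k)\to\rho A/4=\Gamma$.

For $c>0$, let $\kappa_c$ be the first slot with $\Theta(k)\ge c$. Up to and including that slot, $Y\le A(c+2nD)$. Apply optional stopping at $\min\{\kappa_c,k\}$ and let $k\to\infty$. This gives

$$Ac\le D\,\mathbb E[\kappa_c]\le A(c+2nD).$$

By Theorem 3–1, every normalized instance has $K(\epsilon)\le\kappa_c$ with $c=\rho D/(4\epsilon)+C_0$.

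For the reverse bound, take $\epsilon$ small and use the instance in (18) with $\sigma=2\epsilon/(\rho D)$. This instance does not depend on the schedule. It has $K(\epsilon)\ge\kappa_c$ with $c=\rho D/(4\epsilon)-2nD$. In both cases, $\mathbb E[\kappa_c]=\Gamma/\epsilon+O(1)$. ∎

**Proof of Theorem 8–2.** An update that raises $\theta_v$ by $\xi$ leaves $(\Lambda\theta)_v=d_v$. It therefore changes $\mathcal E(\theta)$ by $d_v\xi-\frac12d_v\xi^2$. Summing over all updates through slot $k$ gives

$$\tfrac12\sum d_v\xi^2=\langle d,\theta(k)\rangle-\mathcal E(\theta(k))\le D(\Theta(k)+nD).$$

Suppose that $v$ has been updated $n_v\ge1$ times. Its increments add up to at least $\Theta(k)$, so their squares add up to at least $\Theta(k)^2/n_v$. Hence

$$\Theta(k)-nD\le\frac{\Theta(k)^2}{\Theta(k)+nD}\le\frac{2D}{\sum_vd_v/n_v}. \tag{19}$$

Divide by $k$, use $n_v/k\to P_v$, and apply (2). ∎

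**Proof of Theorem 8–3.** Let $d_v^+$ count the neighbors that follow $v$ within a sweep. The vector $d-2d^+$ sums to zero, so $\Lambda\phi=d-2d^+$ has a solution.

Start recursion (5) from $\phi$. Each update then raises its counter by exactly $2$, since this increase makes $(\Lambda\theta)_v=(\Lambda\phi)_v+2d_v^+=d_v$. The recursion is nonexpansive in the maximum norm, so the counters started from $0$ stay within $\|\phi\|_\infty$ of these. Thus $\Theta(k)=2k/n+O(1)$, and (2) gives the claim. ∎

**Proof of Theorem 8–4.** Let $X_{j,k}$ be the clock at slot $k$ when all counters are reset to zero after slot $j$. Recursion (5) is monotone and commutes with adding constants. Hence $X_{i,k}\ge X_{i,j}+X_{j,k}$ for $i\le j\le k$. Also $0\le X_{0,k}\le k$.

For such a stationary ergodic superadditive family, Kingman's theorem [20] states that $X_{0,k}/k\to\sup_k\mathbb E[X_{0,k}]/k$ a.s. The limit is positive because the schedule is fair a.s. Now apply (2). ∎

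## VI. Examples

**The three gossip protocols.** Let $\pi_{ij}$ be the probability that a transmission from $i$ to $j$ succeeds, and let $\Pi=\sum1/\pi_{ij}$, summed over the $2M$ arcs. With Poisson clocks of equal rates, Theorem 8–1 gives the following constants.

| Algorithm | $P_v$ at $x_i$ | $P_v$ at $y_{ji}$ | $\lim kW(k)$ |
|---|---|---|---|
| P–AL–G | $1/(N+2M)$ | $\pi_{ij}/(N+2M)$ | $\rho(N+2M)(M+\Pi)/2$ |
| P–AL–MG | $1/(2N)$ | $\pi_{ij}/(2N)$ | $\rho N(M+\Pi)$ |
| P–AL–BG | $1/N$ | not present | $\rho NM/2$ |

The topology enters the leading term only through $N$ and $M$, and the link qualities only through $\Pi$. The analysis of P–AL–MG in [1] assumes that different links fail independently, which is not needed here.

Reference [1, Section IV] bounds $\mathbb E[K(\epsilon)]$ through an unspecified constant obtained by compactness. Theorem 8–1 determines its worst-case value up to a bounded term. Theorem 8–4 also covers failures that occur in bursts.

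**Choice of the update frequencies.** Suppose that one block is updated per slot and that the designer chooses the order. By the Cauchy–Schwarz inequality, the best i.i.d. rule is $P_v\propto\sqrt{d_v}$. It gives $\Gamma=\frac\rho4(\sum_v\sqrt{d_v})^2$.

The same inequality, with (19) and (2), gives $\liminf kW(k)\ge\frac\rho8(\sum_v\sqrt{d_v})^2$ for every fair order. Central scheduling can therefore gain at most a factor of two. When $H$ is regular, every cyclic order is asymptotically optimal.

## VII. Conclusion

The worst-case error of P–AL–G under any schedule is determined by the clock (5), up to a bounded shift of that clock. This turns the almost sure convergence theorem of [1] into an exact rate, without coercivity or assumptions on the law of the link failures.

Like that theorem, our results concern the primal loop with fixed multipliers. They measure the initial distance in the block maximum norm. We have not optimized $C_0$, and its present value makes the upper bound informative only for long runs. Its true dependence on the network remains open.

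## Appendix

**Proof of Lemma 7.** We first show that, for $k=K_n$,

$$\delta_k\le n^{n+1}\big(\tfrac12R_0^2-\tfrac12R_k^2\big). \tag{20}$$

*A consistent cut.* Choose $w$ with $\|z_w(k)\|=R_k$. Mark $w$, and let $\tau_w$ be its last update through slot $k$. Scan the slots $i=\tau_w-1,\dots,1$ backward. Whenever $v_i$ is unmarked and has a marked neighbor, mark it and set $\tau_{v_i}=i$.

Since $H$ is connected, each complete round marks a new vertex until none is left. Since $\tau_w>K_{n-1}$, all vertices get marked. The construction has two properties.

- (a) Every $u\ne w$ has a neighbor $v$ with $\tau_v>\tau_u$.
- (b) If $u\sim v$ and $\tau_u<\tau_v$, then $u$ is not updated in $(\tau_u,\tau_v]$. Otherwise the scan would have marked $u$ at that update.

Define $\hat z_v(i)=z_v(\max\{i,\tau_v\})$. If $i\le\tau_{v_i}$, then $\hat z(i)=\hat z(i-1)$. If $i>\tau_{v_i}$, then (b) shows that $i>\tau_u$ for every neighbor $u$ of $v_i$. In that case, $\hat z(i)$ arises from $\hat z(i-1)$ by exact minimization over block $v_i$. Hence $\delta_k=L(\hat z(k))\le L(\hat z(0))$.

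By (b), the term of $L(\hat z(0))$ that belongs to an edge $\{u,v\}$ with $\tau_u<\tau_v$ appears in $\ell_v(\tau_v)$. Therefore

$$\delta_k\le\sum_v\ell_v(\tau_v). \tag{21}$$

Let $\gamma_v=\frac12R_0^2-q_v(\tau_v)$. Inequality (9) at slot $\tau_v$ reads

$$\ell_v(\tau_v)+\sum_{u\sim v}\big(\tfrac12R_0^2-q_u(\tau_v)\big)\le d_v\gamma_v ,$$

and every term on the left is nonnegative. Thus $\ell_v(\tau_v)\le n\gamma_v$. By (b), also $\gamma_u\le n\gamma_v$ whenever $u\sim v$ and $\tau_u<\tau_v$. Property (a) then gives $\gamma_u\le n^{n-1}\gamma_w$ for every $u$. Since $\gamma_w=\frac12R_0^2-\frac12R_k^2$, inequality (21) implies (20).

*Choice of the round.* Let $h=\lceil3C_2D\rceil$ and $J=\lceil\log_2(C_2n^{n+1})\rceil$. Consider the slots $j_a=K_{n+ah}$ for $a=0,\dots,J$.

Suppose that $\delta_{j_{a-1}}\le2\delta_{j_a}$ for some $1\le a\le J$. Lemma 2 gives $t_{j_a}-t_{j_{a-1}}\ge3C_2$. By (15),

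$$\tfrac12R_{j_a}^2+3C_2\delta_{j_a}\le\tfrac12R_0^2+2C_2\delta_{j_a},$$

so $j=j_a$ has the required property.

Otherwise the error halves $J$ times, and (20) gives

$$C_2\delta_{j_J}\le n^{-(n+1)}\delta_{K_n}\le\tfrac12R_0^2-\tfrac12R_{j_J}^2 .$$

Then $j=j_J$ has the required property. In both cases we may take $C_3=n+hJ$. This is bounded by a polynomial in $n$, because $D\le n^2$. ∎
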